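# Certifying Fairness with Formal Explanations: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier ignores its protected features exactly when none of its formal explanations mentions them. This suggests that an auditor without access to the classifier could certify its fairness by requesting explanations. This paper shows that the number of requests needed depends on who chooses the explanations. For every rule that selects an explanation by inspecting an instance and all of its explanations, there is a fair decision tree of linear size whose certification takes exponentially many requests. If the auditor may choose from a menu of such rules, there is a sharp threshold. With $K$ features of domain size $d$, the exponential bound holds for every menu of $\lambda^K$ rules with $\lambda<1+1/d$. Yet one menu of $\lceil(1+1/d)^K\rceil$ rules allows every classifier to be audited with $O(N^2K^2)$ expected requests, where $N$ is the least number of explanations that cover its feature space. Finally, an auditor with full control over the explanations can run in polynomial time given a SAT oracle, but not without one, unless W[2] has randomized fixed-parameter algorithms.

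## 1 Introduction

Machine learning (ML) models that take decisions about people are rarely disclosed. A regulator is more likely to be offered predictions, together with explanations for them. Heuristic explanations can make an unfair model look fair [1]. Formal explanations [15,21] are logically guaranteed to be correct and irredundant, and so appear to be a sound basis for an audit.

Ignatiev, Cooper, Siala, Hebrard and Marques-Silva [13] gave this idea a precise foundation. They proved that a model satisfies *fairness through unawareness* (FTU) iff no explanation of any prediction uses a protected feature (see also [9], and [8] for constrained feature spaces). This characterization ranges over exponentially many explanations. We ask how many of them an auditor has to request.

Earlier work bearing on this question falls into three groups. The first concerns auditing. Statistical measures of fairness are treated in [22,24]. Closest to our setting, Yadav, Moshkovitz and Chaudhuri [23] audit a decision tree with linearly many queries, provided each answer discloses a path of the tree. The second concerns covers by prime implicants. Irredundant covers can be much larger than minimum ones [20], and covers by explanations are used to compile ML models into rule sets [25]. We know of no lower bound that applies to every way of selecting the explanations. The third concerns exact learning from queries with unspecified attribute values [11]. Bshouty and Wilson [7] showed that polynomially many such queries identify any function with a short DNF and a short CNF, and that decision trees can be learned from them in quasi-polynomial time. To our knowledge, whether polynomial time suffices has remained open.

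The main result of this paper (Theorem 1) is an unconditional impossibility theorem with a matching upper bound. Call an explainer *local* if its answer depends only on the instance, its class and the set of its explanations. Linear search, smallest explanations, preferred explanations and uniformly random explanations are all local. No local explainer supports subexponential audits, even for decision trees with $O(K)$ leaves. For binary features, efficient audits become possible when the auditor can send $\log_2(3/2)\approx0.585$ bits of instructions per feature with each request, and at no smaller rate. The second result (Theorem 2) shows that auditing remains computationally hard when the auditor has full control. Under the same complexity assumption, it answers the learning question above in the negative.

Section 2 fixes the notation. Section 3 characterizes certificates of fairness and presents a SAT-based auditor. Section 4 proves the threshold, Section 5 studies running time, and Section 6 concludes.

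## 2 Preliminaries

**Classification problems.** The features are $\mathcal F=\{1,\dots,K\}$. They share a domain $D$ whose size $d\ge2$ is a constant. The feature space is $\mathbb F=D^K$, and a model is a function $\varphi:\mathbb F\to\{0,1\}$. For $\mathbf w\in\mathbb F$, we write $\varphi^{\mathbf w}$ for the model obtained from $\varphi$ by changing the class of $\mathbf w$ only.

A *literal* assigns a value to a feature, and a *term* is a set of literals on distinct features. A point $\mathbf z\in\mathbb F$ is identified with a term of $K$ literals, and $\mathbf z_S$ is its restriction to $S\subseteq\mathcal F$. The *cube* of a term $\mathbf e$ is $[\mathbf e]=\{\mathbf z\in\mathbb F:\mathbf e\subseteq\mathbf z\}$.

**Explanations.** A term is *sufficient* if $\varphi$ is constant on its cube. An *explanation* is a subset-minimal sufficient term. It is an explanation *of* $\mathbf z$ if it is contained in $\mathbf z$. A *contrastive explanation* of $\mathbf z$ is a subset-minimal $B\subseteq\mathcal F$ such that $\mathbf z_{\mathcal F\setminus B}$ is not sufficient. Thus $\mathbf z_S$ is sufficient iff $S$ meets every contrastive explanation of $\mathbf z$ [14]. *Linear search* [15] computes an explanation by scanning the literals of $\mathbf z$ in some order and deleting each one whose removal leaves a sufficient term.

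**Logic-based models.** A *cover* is a set of sufficient terms whose cubes have union $\mathbb F$. In other words, it is a decision set for $\varphi$ with rules for both classes. Let $N(\varphi)$ be the least size of a cover. Every sufficient term contains an explanation, so this minimum is attained by a set of explanations. Each internal node of a decision tree branches on the $d$ values of one feature. If $\varphi$ has a decision tree with $s$ leaves, then $N(\varphi)\le s$.

**Fairness.** A nonempty set $\mathcal P\subseteq\mathcal F$ of features is *protected*. Two distinct points are *twins* if they agree outside $\mathcal P$. As in [13], a model is *fair* (it satisfies FTU) if twins always receive the same class, and an explanation is *fair* if it has no literal on $\mathcal P$.

**Running example.**

*Example 1.* A team of three is approved iff it includes both a senior and a junior member. Feature $x_i$ says that member $i$ is senior. A fourth feature is protected and is ignored. Approvals have the six explanations $x_i\wedge\neg x_j$ with $i\ne j$, and refusals have two. The terms $x_1\wedge\neg x_2$, $x_2\wedge\neg x_3$ and $x_3\wedge\neg x_1$ cover all approvals, and $N(\varphi)=5$.

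## 3 Auditing Fairness

### 3.1 Certificates of Fairness

**Definition 1 (Certificate).** *A set $E$ of explanations of $\varphi$, each labelled with its class, certifies fairness if every model that has all these labelled explanations is fair.*

**Proposition 1.** A set $E$ of explanations of $\varphi$ certifies fairness iff $\varphi$ is fair and $E$ is a cover. If $E$ is a cover, then $\varphi$ is fair iff every member of $E$ is fair.

*Proof.* If $\varphi$ is fair, deleting a protected literal preserves sufficiency, so all explanations are fair. Conversely, if a cover consists of fair explanations, any two twins lie in one of its cubes, so $\varphi$ is fair. A labelled cover determines the model. Hence a cover of a fair model certifies fairness.

It remains to consider a fair $\varphi$ and a point $\mathbf w$ outside all cubes of $E$. The model $\varphi^{\mathbf w}$ is unfair, and each $\mathbf e\in E$ is still sufficient for it. Let $l\in\mathbf e$. The cube $[\mathbf e\setminus\{l\}]$ contains a point whose class under $\varphi$ is opposite to that of $\mathbf e$. Since $\mathbf e$ is fair, this cube also contains a twin of that point, with the same class. At least one of the two differs from $\mathbf w$, so $\mathbf e\setminus\{l\}$ is not sufficient for $\varphi^{\mathbf w}$. Thus every member of $E$ is an explanation of $\varphi^{\mathbf w}$, and $E$ does not certify fairness. □

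The shortest certificate for a fair model therefore has exactly $N(\varphi)$ explanations. A cover settles the question of fairness either way, so we take the auditor's task to be finding one.

### 3.2 Explainers and Menus

**Definition 2 (Local explainer).** *The profile of $\mathbf z$ under $\varphi$ consists of $\mathbf z$, the class $\varphi(\mathbf z)$ and the set of all explanations of $\mathbf z$. A local explainer is an arbitrary function that maps each profile to a probability distribution on the explanations in it.*

No limit is placed on the explainer's computing power. The definition includes every algorithm that consults the model only to obtain $\varphi(\mathbf z)$ and to test subsets of $\mathbf z$ for sufficiency. It excludes explainers that read the model's representation, for instance a path of a tree.

**Definition 3 (Menu).** *A menu is a set of local explainers, fixed independently of the model. A query names a point $\mathbf z$ and an explainer from the menu. The answer is $\varphi(\mathbf z)$ together with an explanation freshly drawn by that explainer.*

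Auditors may be adaptive and randomized.

*Example 2.* In Example 1, linear search in the order $x_1,x_2,x_3$ explains approvals only by $x_1\wedge\neg x_3$, $x_2\wedge\neg x_3$, $\neg x_1\wedge x_3$ and $\neg x_2\wedge x_3$. All four are needed to cover the approvals. With this explainer, an audit takes six queries instead of five.

### 3.3 Auditing with Steered Queries

A *steered query* is a pair $(\mathbf z,S)$ with $S\subseteq\mathcal F$. Its answer is $\varphi(\mathbf z)$ and an explanation $\mathbf e$ of $\mathbf z$, which must satisfy $\mathbf e\subseteq\mathbf z_S$ whenever $\mathbf z_S$ is sufficient. The answer thus reveals whether $\mathbf z_S$ is sufficient. This is the existential fairness check of [13], with the auditor choosing the features to be avoided. Linear search answers it by scanning $\mathcal F\setminus S$ first, so steered queries correspond to a menu of at most $2^K$ explainers.

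For binary features, the fact that polynomially many sufficiency tests identify the model is due to Bshouty and Wilson [7]. We give an auditor that also needs only polynomial time, given a SAT oracle. It uses implicit hitting sets, as in [15], and a standard observation from Bshouty's monotone theory [6].

**Proposition 2.** Every point has at most $N(\varphi)$ contrastive explanations.

*Proof.* Fix a minimum cover, and let $B$ be a contrastive explanation of $\mathbf z$. Some point of the opposite class agrees with $\mathbf z$ outside $B$. It lies in $[\mathbf t]$ for a term $\mathbf t$ of the cover. The set $B_{\mathbf t}$ of features on which $\mathbf t$ conflicts with $\mathbf z$ is contained in $B$. Overwriting $\mathbf z$ with $\mathbf t$ changes the class and alters only $B_{\mathbf t}$. By minimality, $B=B_{\mathbf t}$. □

**Algorithm 1: Auditing with steered queries**

```
E ← ∅;  r ← 0
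while the set U of points outside all cubes of E is nonempty do
    r ← r + 1;  H ← ∅
    draw z and r sample points from U, independently and uniformly
    repeat
        S ← a set of features that meets every member of H and,
            subject to this, maximizes the number of sample points in [z_S]
        e ← the answer to the steered query (z, S)
        if e ⊈ z_S then
            shrink F \ S to a contrastive explanation of z and add it to H
    until e ⊆ z_S
    E ← E ∪ {e}
return E
```

**Proposition 3.** Let $N=N(\varphi)$, which need not be known. Algorithm 1 returns a cover after $O(NK)$ rounds and $O(N^2K^2)$ queries in expectation. Given a SAT oracle, it runs in time polynomial in $N$ and $K$ with probability at least $0.99$.

*Proof.* Shrinking $\mathcal F\setminus S$ one feature at a time takes at most $K$ queries. The resulting contrastive explanation avoids $S$, so it is new. By Proposition 2, a round makes at most $(N+1)(K+1)$ queries.

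Consider a round with $\theta:=r/(4N)\ge K+6$, and let $\mu$ be the uniform distribution on $U$. In a minimum cover, the cubes of $\mu$-mass below $1/(2N)$ have total mass below $1/2$. So with probability at least $1/2$, the point $\mathbf z$ lies in a cube $[\mathbf z_{S^*}]$ of that cover with mass at least $1/(2N)$. Fix such a $\mathbf z$. Chernoff bounds [18, Theorems 4.4 and 4.5] give two estimates.

- The cube $[\mathbf z_{S^*}]$ contains at least $2\theta$ sample points in expectation. It contains fewer than $\theta$ with probability at most $e^{-\theta/4}<1/4$.
- A cube of mass at most $1/(24N)$ contains at most $\theta/6$ sample points in expectation. It contains $\theta$ or more with probability at most $2^{-\theta}$. There are $2^K$ cubes through $\mathbf z$, so this happens to one of them with probability at most $2^{-6}$.

Since $S^*$ meets every contrastive explanation of $\mathbf z$, it is always a candidate for $S$. Hence, with probability at least $1/4$, the final cube $[\mathbf z_S]\subseteq[\mathbf e]$ has mass above $1/(24N)$. After $\lceil24NK\ln d\rceil+1$ such rounds, $U$ is empty. This gives both expectations.

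Testing whether $U$ is empty is a SAT call, and choosing $S$ is a MaxSAT problem. Uniform sampling from $U$ takes expected polynomial time with a SAT oracle [5]. The time bound follows by Markov's inequality. □

By Propositions 1 and 3, a family of fair models can be certified with polynomially many steered queries iff $N(\varphi)$ is polynomially bounded on it. This holds however the models are represented.

## 4 Theoretical Study of Local Explainers

We now determine how much control over the explanations the auditor needs.

**Theorem 1.** Fix $d\ge2$.

(a) For every $K$ there is a menu of $\lceil(1+1/d)^K\rceil$ deterministic local explainers with which an auditor finds a cover of every model $\varphi$ in $O(N(\varphi)^2K^2)$ expected queries.

(b) For every $\lambda$ with $1\le\lambda<1+1/d$ there is $\varepsilon>0$ such that the following holds for all large $K$, with $\mathcal P=\{K\}$. For every menu of at most $\lambda^K$ local explainers, there is a fair decision tree with $O(K)$ leaves on which every auditor making at most $2^{\varepsilon K}$ queries obtains a certificate of fairness with probability at most $2^{-\varepsilon K}$.

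In (b), the constant in $O(K)$ depends only on $d$ and $\lambda$. The tree is chosen before the auditor, so the bound applies even to an auditor who has guessed the model correctly and only wants to confirm the guess.

### 4.1 Menus at the Threshold

*Proof of Theorem 1(a).* Let each term that leaves $j$ features free send weight $d^{-j}$ to every point of its cube. Each term sends total weight $1$, and each point receives
$$\sum_{j=0}^K\binom Kj d^{-j}=(1+1/d)^K .$$
By the integrality of network flows, every term can be assigned to one point of its cube so that no point is assigned more than $L=\lceil(1+1/d)^K\rceil$ terms. Number the terms assigned to each point.

For $1\le i\le L$, the $i$-th explainer acts as follows at $\mathbf z$. If $\mathbf z$ has an $i$-th term and that term contains an explanation of $\mathbf z$, it returns the lexicographically first such explanation. Otherwise it returns the lexicographically first explanation of $\mathbf z$. These explainers are local.

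To simulate the steered query $(\mathbf z,S)$, query the point and index assigned to $\mathbf z_S$. If the answer is contained in $\mathbf z_S$, it is also an explanation of $\mathbf z$, with the same class. If not, $\mathbf z_S$ is not sufficient, and any query at $\mathbf z$ supplies a valid answer. Now apply Proposition 3. □

### 4.2 Menus Below the Threshold

The lower bound hides one leaf of the tree among almost $(d+1)^K$ possibilities. At a point of that leaf, the profile does not reveal which explanation is the leaf. The $\lambda^Kd^K$ possible queries are too few for any answer to come close to it by chance.

*Proof of Theorem 1(b).* **The gadget.** Let $b=(d+1)k$, for a constant $k$ chosen below. For $u\in D^b$, let $\beta(u)=1$ iff every value of $D$ occurs at least $k$ times in $u$. For $d=2$ this is the function of Dunham and Fridshal [10], and for $d=2$, $k=1$ it is Example 1.

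Let $\Pi$ be the set of terms on these $b$ features that assign each value to exactly $k$ features. Each such term implies $\beta$. If a literal with value $v$ is deleted, the free features can all be given another value, which leaves only $k-1$ occurrences of $v$. So every member of $\Pi$ is a prime implicant of $\beta$. Moreover,
$$|\Pi|=\frac{b!}{(k!)^{d+1}}\ge\frac{(d+1)^b}{(b+1)^d},$$
since $|\Pi|$ is the largest of at most $(b+1)^d$ multinomial coefficients with sum $(d+1)^b$. As $\lambda d<d+1$, we can fix $k$ large, and then $\gamma\in(0,1)$ small, so that
$$\eta:=\frac{2(\lambda d)^b}{|\Pi|^{1-\gamma}}<1 .\tag{1}$$

**The trees.** Let $m=\lfloor(K-1)/b\rfloor$. Split the first $mb$ features into $m$ blocks of size $b$, and write $\mathbf e^j$ for the part of a term $\mathbf e$ in block $j$. Cubes of terms on a single block are taken in $D^b$. For $p=(p_1,\dots,p_m)\in\Pi^m$, define
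$$\varphi_p(\mathbf z)=\begin{cases}\beta(\mathbf z^i)&\text{if $i$ is the first block with }\mathbf z^i\notin[p_i],\\ 1&\text{if there is no such block.}\end{cases}$$
Let $R_p$ be the cube of points that fall under the second case. The model $\varphi_p$ ignores feature $K$, so it is fair.

A decision tree for $\varphi_p$ tests the literals of $p_1,p_2,\dots$ in turn. At the first disagreement, it reads the rest of the current block and outputs $\beta$. This tree has at most $md^b+1=O(K)$ leaves, one of which is $R_p$.

A zero of $\beta$ never lies in $[p_i]$. So $\varphi_p(\mathbf z)=0$ iff, for some $i$, we have $\beta(\mathbf z^i)=0$ and $\mathbf z^j\in[p_j]$ for all $j<i$. Since the blocks are disjoint, every term $\mathbf e$ satisfies
$$[\mathbf e]\cap\varphi_p^{-1}(0)\ne\emptyset\iff\exists i.\ \Big([\mathbf e^i]\cap\beta^{-1}(0)\ne\emptyset\ \wedge\ \forall (j<i).\ [\mathbf e^j]\cap[p_j]\ne\emptyset\Big).\tag{2}$$

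Call an explanation $\mathbf e$ of $\varphi_p$ *large* if $|[\mathbf e]\cap R_p|\ge2^{-\gamma m}|R_p|$.

**Claim 1.** *A large explanation has class $1$ and satisfies $\mathbf e^j=p_j$ for at least $(1-\gamma)m$ blocks $j$.*

The cube $[\mathbf e]$ meets $R_p$. So its class is $1$, and $[\mathbf e^j]$ meets $[p_j]$ for every $j$. By (2), every $\mathbf e^j$ implies $\beta$. If $\mathbf e^j\subseteq p_j$, then $\mathbf e^j=p_j$ because $p_j$ is prime. Otherwise $\mathbf e^j$, being consistent with $p_j$, fixes a feature that $p_j$ leaves free. Each block of the latter kind divides the covered fraction of $R_p$ by at least $2$. There are thus at most $\gamma m$ of them, which proves the claim.

Let $\pi(p,X,\mathbf z)$ be the probability that explainer $X$, queried at $\mathbf z$ under $\varphi_p$, returns a large explanation.

**Claim 2.** *For every local explainer $X$ and every $\mathbf z$, the average of $\pi(p,X,\mathbf z)$ over $p\in\Pi^m$ is at most $2^m|\Pi|^{-(1-\gamma)m}$.*

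Fix a set $G$ of at least $(1-\gamma)m$ blocks. Let $A_G$ be the event that $\varphi_p(\mathbf z)=1$ and the answer $\mathbf e$ satisfies $\mathbf e^j=p_j$ for all $j\in G$. Fix $p_j$ for all $j\notin G$. Call a choice of $(p_j)_{j\in G}$ *compatible* if $\mathbf z^j\in[p_j]$ for all $j\in G$. Since $\mathbf e\subseteq\mathbf z$, the event $A_G$ can occur only for compatible choices.

All compatible choices give $\mathbf z$ the same class, because they yield the same set of blocks $i$ with $\mathbf z^i\notin[p_i]$. If this class is $0$, then $A_G$ cannot occur, so suppose it is $1$. A term $\mathbf e\subseteq\mathbf z$ is then sufficient iff the right-hand side of (2) is false. For $j\in G$, the term $p_j$ appears there only in the condition $[\mathbf e^j]\cap[p_j]\ne\emptyset$. That condition always holds, as both cubes contain $\mathbf z^j$. Hence all compatible choices give $\mathbf z$ the same profile.

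By locality, the answer of $X$ has the same distribution for all compatible choices. Any particular answer realizes $A_G$ for at most one choice. So the probabilities of $A_G$, summed over all $|\Pi|^{|G|}$ choices, total at most $1$, and their average is at most $|\Pi|^{-(1-\gamma)m}$. Claim 1 and a union bound over the at most $2^m$ sets $G$ now prove Claim 2.

**Choosing the tree.** Sum Claim 2 over all explainers in the menu and all $d^K$ points. By (1) and $K\le b(m+1)$, some $p$ satisfies
$$\sum_{X,\mathbf z}\pi(p,X,\mathbf z)\ \le\ (\lambda d)^K\,2^m\,|\Pi|^{-(1-\gamma)m}\ \le\ (\lambda d)^b\eta^m=:\delta .\tag{3}$$
Fix this $p$. Whatever has happened earlier in an audit, the next query returns a large explanation with probability at most $\delta$. So an auditor making $q\le2^{\gamma m}$ queries receives no large explanation, except with probability $q\delta$. When it receives none, its explanations cover fewer than $|R_p|$ points of $R_p$. By Proposition 1, they do not certify fairness. Since $m=\Theta(K)$ and $\eta<1$, a sufficiently small $\varepsilon>0$ gives the statement. □

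*Remark 1.* For deterministic explainers, the sum in (3) is an integer, so it is $0$ for large $K$. Every cover of $\varphi_p$ assembled from their outputs then has $2^{\Omega(K)}$ rules, although $O(K)$ rules suffice. This limits any method that builds an exact global explanation from the outputs of such explainers, however it chooses the instances to explain.

### 4.3 Trusted Explainers

Definition 1 relies only on the answers being correct explanations. An auditor might hope to learn more by also trusting the model's owner to follow the announced selection rule. For the usual rules, this does not help.

A *preference explainer* ranks the subsets of $\mathbf z$ in a linear order that extends inclusion, and returns the first sufficient one. The order may depend on $\mathbf z$ and may be drawn at random for each query, but it does not depend on the model. Linear search is of this kind, with a lexicographic order. So are explainers that return an explanation of minimum size [15] or minimum weight [4], with fixed tie-breaking.

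**Proposition 4.** Fix $d$ and $\lambda$ as in Theorem 1(b). There is $\varepsilon>0$ such that the following holds for all large $K$. For every menu of at most $\lambda^K$ preference explainers and every auditor making at most $2^{\varepsilon K}$ queries, there are a fair and an unfair decision tree, each with $O(K)$ leaves, whose probabilities of being declared fair differ by at most $2^{-\varepsilon K}$.

*Proof.* Take $p$ satisfying (3), and let $\mathbf w$ be uniform in $R_p$. The model $\varphi_p^{\mathbf w}$ is unfair, and needs at most $dK$ more leaves than $\varphi_p$. Run the audit on both models with the same random choices. The run on $\varphi_p$ is independent of $\mathbf w$. Consider one of its queries, at a point $\mathbf z$ and with answer $\mathbf e$.

Suppose $\varphi_p(\mathbf z)=1$ and $\mathbf w\notin[\mathbf e]$. Under $\varphi_p^{\mathbf w}$, the class of $\mathbf z$ is unchanged, $\mathbf e$ remains sufficient, and no new subset of $\mathbf z$ becomes sufficient. The answer is therefore the same.

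Suppose $\varphi_p(\mathbf z)=0$. The class is unchanged, and sufficient subsets of $\mathbf z$ remain sufficient. If $\mathbf t\subseteq\mathbf z$ becomes sufficient, then $\mathbf w$ is the only point of $[\mathbf t]$ that has class $1$ under $\varphi_p$. As $[\mathbf t]$ contains $\mathbf z$ and meets $R_p$, it contains the point of $R_p$ obtained by overwriting $\mathbf z$ with $p_1,\dots,p_m$. So $\mathbf w$ is that point. The answer thus changes for at most one value of $\mathbf w$.

Since $|R_p|\ge2^m$, two runs of $q$ queries differ with probability at most $q(\delta+2^{-\gamma m}+2^{-m})$. Some fixed $\mathbf w$ satisfies the same bound, and it remains to take $\varepsilon$ small. □

## 5 Complexity of Auditing

This section shows that the SAT oracle in Proposition 3 cannot be removed. Features are binary. A *sufficiency query* asks whether a given term is sufficient and, if so, for which class. These are the membership queries with unspecified attribute values of [7,11]. A steered query can be answered with $K+1$ of them, so the lower bound also applies to steered queries. Hardness results for learning decision trees such as [2,16] restrict the form of the hypothesis. The following result does not.

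**Theorem 2.** Suppose that a randomized algorithm is given $K$, $s$ and sufficiency queries to a decision tree with at most $s$ leaves, runs in time polynomial in $K$ and $s$, and performs one of the following tasks with probability at least $2/3$:

(a) deciding whether the tree is fair;

(b) identifying exactly, in any representation, the function that the tree computes.

Then every problem in W[2] has a bounded-error randomized fixed-parameter algorithm.

The proof starts from hitting sets, as does [2], and uses three known results.

1. *Gap hitting set* [17]. For every constant $g$, it is W[2]-hard, with parameter $k$, to distinguish families of nonempty sets $A_1,\dots,A_m\subseteq\{1,\dots,n\}$ that have a hitting set of size at most $k$ from those that have none of size at most $gk$.
2. *Unambiguous DNFs* [12] (see [19] for optimal parameters). For every constant $a$ there is a DNF $h$ of some width $\omega\ge1$ with the following properties. No assignment satisfies two of its terms. At some zero of $h$, at least $a\omega$ variables must be fixed in order to force $h=0$.
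3. *Small-bias sets* [3]. For all $n$ and $\ell$, one can construct in time $\mathrm{poly}(n,2^\ell)$ a multiset $\Sigma\subseteq\{0,1\}^n$ of size at most $4n^24^\ell$ in which every pattern on $\ell$ coordinates has frequency at most $2^{1-\ell}$.

*Proof of Theorem 2.* Let the running time be at most $(Ks)^c$, with $c\ge1$ an integer. Fix $h$ as in item 2, with $a=18c$. By negating variables, assume that the distinguished zero is the all-zero assignment. Let $M\ge18c\omega$ be the number of variables of $h$. These are all constants.

Take an instance of item 1 with $g=M$. Taking $r$ disjoint copies multiplies $n$, $m$, $k$ and the minimum size of a hitting set by $r$. Choose the least $r$ for which the new instance satisfies $n,m\le2^k$. The new $k$ is $O(k+\log(nm))$ in terms of the old values. It therefore suffices to solve the new instance in time $2^{O(k)}$.

**The model.** Put $\ell=Mk$, take $\Sigma$ from item 3, and define two disjoint subsets of $\{0,1\}^{2n}$:
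$$U_0=\{(\sigma,\sigma):\sigma\in\Sigma\},\qquad U_1=\{(\sigma,\sigma\oplus\mathbf 1_{A_j}):\sigma\in\Sigma,\ 1\le j\le m\}.$$
The features form $M$ blocks of size $2n$, together with one protected feature. From $n,m\le2^k$ and $M\ge18$ we get $|U_0|,|U_1|\le2^{3\ell}$ and $K\le2^\ell$.

Say that $\mathbf z$ *realizes* the literal $x_i=v$ of $h$ if its $i$-th block $\mathbf z^i$ lies in $U_v$. Let $\varphi(\mathbf z)=1$ iff $\mathbf z$ realizes all the literals of some term of $h$. This model is fair. Draw a random point $\mathbf w$ by setting the protected feature to $0$ and each block, independently, to $(\sigma,\sigma)$ with $\sigma$ uniform in $\Sigma$. Since $h(0,\dots,0)=0$, we have $\varphi(\mathbf w)=0$.

Membership in a set of $L$ points is decided by a tree with at most $KL+1$ leaves. Classifying each block in turn as lying in $U_0$, in $U_1$ or in neither gives explicit trees for $\varphi$ and $\varphi^{\mathbf w}$ with $2^{O(k)}$ leaves. Sufficiency queries to both models can thus be answered in time $2^{O(k)}$.

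**The test.** Put $s=2^{7\ell\omega}$ and $T=2^{8c\ell\omega}\ge(Ks)^c$. Run the algorithm for at most $T$ steps on $\varphi$ and on $\varphi^{\mathbf w}$, with size bound $s$ and the same random bits. Accept iff the two runs differ. This takes time $2^{O(k)}$.

**Case 1: there is a hitting set $H$ with $|H|\le k$.** Consider a tree that first reads, in every block, the coordinates $H$ of both halves. This produces at most $2^{2\ell}$ branches. Let $\alpha_i=0$ if the two halves of block $i$ agree on $H$, and let $\alpha_i=1$ otherwise. Since $H$ meets every $A_j$, the condition $\mathbf z^i\in U_v$ implies $\alpha_i=v$. So only a term of $h$ satisfied by $\alpha$ can be realized, and there is at most one such term. Checking it is a membership test, on at most $\omega$ blocks, for a set of at most $2^{3\ell\omega}$ points.

Hence $\varphi$ and $\varphi^{\mathbf w}$ both have trees with at most
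$$2^{2\ell}\big(K2^{3\ell\omega}+1\big)+K\le s$$
leaves. The algorithm is correct on each with probability at least $2/3$. For either task, no output is correct for both models. So the test accepts with probability at least $1/3$.

**Case 2: every hitting set has more than $\ell$ elements.** We show that every term $\mathbf t$ that is sufficient for $\varphi$ satisfies
$$\Pr\big[\mathbf w\in[\mathbf t]\big]\le2^{-9c\ell\omega}.\tag{4}$$
We may assume that $[\mathbf t]$ contains a possible value $\mathbf w_0$ of $\mathbf w$, so that $\mathbf t$ has class $0$. Let $I$ be the set of blocks $i$ with $[\mathbf t^i]\cap U_1=\emptyset$. Suppose that $h(x)=1$ for some $x$ that vanishes on $I$. For each $i$ with $x_i=1$, replace block $i$ of $\mathbf w_0$ by a point of $[\mathbf t^i]\cap U_1$. This yields a point of class $1$ in $[\mathbf t]$, which is impossible. Therefore setting the variables in $I$ to $0$ forces $h=0$, and $|I|\ge18c\omega$.

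Let $i\in I$, and let $(\sigma,\sigma)$ be block $i$ of $\mathbf w_0$. The cube $[\mathbf t^i]$ contains $(\sigma,\sigma)$ but none of the points $(\sigma,\sigma\oplus\mathbf 1_{A_j})$. So the coordinates that $\mathbf t^i$ fixes in the second half form a hitting set, and there are more than $\ell$ of them. By item 3, block $i$ of $\mathbf w$ lies in $[\mathbf t^i]$ with probability at most $2^{1-\ell}\le2^{-\ell/2}$. The blocks are independent, and (4) follows.

The run on $\varphi$ is independent of $\mathbf w$. Let $\mathbf t$ be one of its queries. If $\mathbf t$ is sufficient for $\varphi$, the answer changes only if $\mathbf w\in[\mathbf t]$. If it is not, the answer changes only if $\mathbf w$ is the unique point of class $0$ in $[\mathbf t]$. A single point is a sufficient term, so (4) bounds the probability in both situations. The test therefore accepts with probability at most $T\cdot2^{-9c\ell\omega}\le2^{-18}$.

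A constant number of repetitions separates the two cases with bounded error. □

## 6 Conclusions and Research Directions

This paper studied the cost of certifying FTU from formal explanations. The shortest certificate is a smallest decision set for the model, with rules for both classes. An auditor who can steer the explanations needs only polynomially more queries than this, whereas every local explainer can force exponentially more. For menus of explainers, the transition occurs at growth rate $1+1/d$. Even with full control, no polynomial-time auditor exists unless W[2] has randomized fixed-parameter algorithms.

The lower bounds concern exact fairness, for which one pair of differently classified twins is a violation. They do not rule out estimating the frequency of violations by sampling. Three questions remain open: whether the quadratic dependence on $N(\varphi)$ in Proposition 3 is necessary, how far Theorem 1(b) extends to explainers that also inspect nearby instances, and what happens to the threshold under constraints between features [8].
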